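\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\calQ{\mathcal{Q}}
\def\calH{\mathcal{H}}
\def\calL{\mathcal{L}}
\def\Es{\mathcal{E}^{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Irreducible Sensing Floor of Distributed\\ Edge Learning with Finite-Resolution Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge device controls the quality of its training data through sensing modality, resolution, and power. We ask how much error remains when these are used optimally and samples are unlimited. We model resolution by a coordinatewise quantizer applied after Gaussian sensing noise, for bounded features of fixed dimension $d\ge2$ and smooth losses whose gradients are Lipschitz in the data. Let $S$ be the number of output symbols, summed over modalities and resolutions. We prove that no protocol can guarantee a squared gradient norm below order $S^{-2/(d-1)}$. For uniform quantizers with maximum resolution at least four, we attain this order for almost every choice of noise covariances and every power cap. For such hardware, the order of the floor is independent of noise-gradient alignment, and $\Theta(S^{1/(d-1)})$ power levels are necessary and sufficient to reach it. With a single power level, the floor is at least of order $S^{-2/d}$.
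\end{abstract}

\section{Introduction}
Federated learning (FL) at the network edge trains on data that devices acquire with their own sensors. More rounds, samples, and communication can repair many impairments, but they cannot recover information to which the sensors are blind. A designer therefore needs to know which accuracies a given set of sensors can support.

Karbalayghareh, Love, and Brinton~\cite{KLB} address this question by assigning Gaussian noise of covariance $\Sigma_m/(pq)$ to modality $m$, power $p$, and resolution $q$. The factor $1/q$ stands in for quantization or reconstruction distortion. Their convergence bound has a sensing floor proportional to the alignment $\kappa^{(m)}=\operatorname{tr}(G\Sigma_m)$, where $G$ is the sensitivity of the gradient to the data. Evaluating it at the best modality, the largest resolution, and the largest power gives their hardware achievability condition. That condition describes when one upper bound can certify stationarity, and it does not constrain other algorithms. Indeed, known Gaussian noise alone leaves no floor when samples are unlimited, since the data law can be recovered by deconvolution~\cite{DM}.

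In this work, we keep the three sensing controls and model the quantizer explicitly. An irreducible floor then exists. For features in $[0,1]^d$, $d\ge2$, with $M$ modalities and a set $\calQ$ of resolutions, let
\begin{equation}
S=M\sum_{q\in\calQ}q^d. \label{eq:S}
\end{equation}
For gradients that are $\sqrt\beta$-Lipschitz in the data, Theorem~\ref{thm:lower} bounds the minimax floor below by $c\beta S^{-2/(d-1)}$, for all positive definite covariances and all adaptive protocols. Theorem~\ref{thm:upper} matches this bound for uniform quantizers with $\max\calQ\ge4$ and almost every tuple of covariances. The constants depend only on $d$. The protocol uses every modality, every resolution, and powers below the cap. For example, take $d=2$ and $\calQ=\{1,\dots,q\}$. Any single configuration has floor at least $c\beta q^{-2}$, whereas the optimum is generically of order $\beta M^{-2}q^{-6}$.

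Related work falls into three groups. \emph{Sensing-aware FL} derives convergence upper bounds and uses them to allocate resources~\cite{KLB,KLB2,Jiang}. \emph{Dither theory} shows that noise before a quantizer can aid estimation~\cite{GS,Rapp}. Varying the noise level amounts to observing a heat flow at different times, and in one dimension a single well-placed sensor can recover an initial temperature~\cite{DZ}. \emph{Approximation theory} supplies the closest mathematical precedent. Maiorov~\cite{Maiorov} proved that sums of $n$ radial functions with freely chosen centers approximate Sobolev classes of order $r$ in $L^2$ at rate $n^{-r/(d-1)}$, so the exponent $1/(d-1)$ is known in that setting. Here the quantizers prescribe the centers, several quadratic forms act together, and only cell probabilities are observed. The main task is to show that these rigid rational grids lose only a constant factor. We credit the individual tools where they are used.

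Communication and computation are unrestricted throughout. Our results concern the limit of unlimited samples, and we do not claim that approaching it is sample-efficient.

\section{System Model}
A server and any number of devices train a model $\theta$ of arbitrary finite dimension. Clean features are drawn independently from an unknown law $\mu$ on $I=[0,1]^d$, common to all devices, where $d\ge2$. For a known per-sample loss $f$, the objective is
\begin{equation}
F_\mu(\theta)=\int f(\theta,s)\,d\mu(s).
\end{equation}
The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $\asymp$ for equality up to such constants, and $\partial_*=\partial_1\cdots\partial_d$.

\subsection{Sensing Model}
The network has $M$ modalities with known covariances $\Sigma_1,\dots,\Sigma_M\succ0$. Each can be operated at any resolution $q$ in a finite nonempty set $\calQ$ of positive integers, and at any power $p\in(0,P^{\max}]$. Each clean feature $s$ is sensed once. As in~\cite{KLB}, the configuration $(m,q,p)$ produces
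\begin{equation}
x=s+v,\qquad v\sim\mathcal N\bigl(0,\Sigma_m/(pq)\bigr),
\end{equation}
with independent noise. The thresholds $1/q,\dots,(q-1)/q$ on each axis divide $\R^d$ into $q^d$ cells, and the device records only the cell containing $x$. Thus $S$ in~\eqref{eq:S} counts the output symbols of all sensors. A \emph{vertex} of a quantizer is a point all of whose coordinates are thresholds.

A \emph{protocol} selects each configuration using all earlier observations in the network and its own randomness. After finitely many samples it returns a model $\hat\theta$.

\begin{remark}
This definition includes federated averaging with any number of local steps and any rule for accumulating data. It also includes centralized training on the pooled observations.
\end{remark}

\section{Converse Analysis}
We consider continuous losses with the following properties.
\begin{enumerate}[leftmargin=*,label=\emph{A\arabic*.}]
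\item \emph{Smoothness and boundedness:} For some finite $L$ and $\Delta_F$, the loss is $L$-smooth in $\theta$, takes values in an interval of length $\Delta_F$, and has bounded gradient.
\item \emph{Data sensitivity:} For all $\theta,s,s'$,
\[
\|\nabla f(\theta,s)-\nabla f(\theta,s')\|^2\le\beta\|s-s'\|^2 .
\]
\end{enumerate}
A2 gives the sensitivity assumption of~\cite{KLB} with $G=\beta I_d$. We do not adopt the first-order approximation of~\cite{KLB} under which sensing leaves the gradient unbiased. For fixed $\beta>0$, the \emph{irreducible sensing floor} is
\begin{equation}
\Es=\sup_f\ \inf_{\text{protocols}}\ \sup_\mu\ \E\|\nabla F_\mu(\hat\theta)\|^2 ,
\end{equation}
where $f$ ranges over losses satisfying A1--A2.

\subsection{Invisible Perturbations}
We construct a perturbation of the data law that no configuration detects. Let
\[
w(x)=\prod_{i=1}^d4x_i(1-x_i),\qquad n_k=\binom{k+d}{d}.
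\]
The first lemma eliminates arbitrary functions with a differential operator, a classical device in the study of superpositions (see~\cite{VK}).

\begin{lemma}\label{lem:ghost}
Let $k=\lceil(2^dd!\,S)^{1/(d-1)}\rceil$. Given at most $S$ quadratic polynomials $Q_i$, there is a nonzero polynomial $\psi$ of degree at most $Ck$, divisible by $w^{k+d}$, such that
\[
\int_I\psi(x)\,h(Q_i(x))\,dx=0
\]
for every $i$ and every smooth $h:\R\to\R$.
\end{lemma}

\begin{proof}
Consider $\calL=\sum_{|\alpha|\le k}a_\alpha(x)\partial^\alpha$, with polynomial coefficients of degree at most $k$. These operators form a space of dimension $n_k^2$. By the chain rule,
\[
\calL[h(Q_i)]=\sum_{j=0}^kB_{ij}(x)\,h^{(j)}(Q_i).
\]
Each $B_{ij}$ is a polynomial of degree at most $2k$ that depends linearly on $\calL$ and does not depend on $h$. Requiring all $B_{ij}$ to vanish imposes at most
\[
S(k+1)n_{2k}\le2^dS(k+1)n_k<n_k^2
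\]
linear conditions, where we used $n_k\ge(k+1)^d/d!$. Hence some $\calL\ne0$ annihilates every $h(Q_i)$.

Let $\calL^*$ be its formal adjoint. The map $R\mapsto\calL^*(w^{2k+d}R)$ is a nonzero differential operator of order at most $k$. It is therefore nonzero on some monomial $R$ of degree at most $k$. Set $\psi=\calL^*(w^{2k+d}R)$. This polynomial is divisible by $w^{k+d}$ and has degree at most $2k+2d(2k+d)$. Integration by parts produces no boundary terms and gives the claim.
\end{proof}

The next lemma shows that a perturbation of low degree changes some Lipschitz expectation appreciably.

\begin{lemma}\label{lem:osc}
Let $k\ge2$. Let $\nu\ne0$ be a polynomial of degree at most $Ck$, divisible by $w^k$, with $\int_I\nu=0$. Extend $\nu$ by zero outside $I$, and let $\mu_\pm$ have densities $2\max(\pm\nu,0)/\|\nu\|_1$. There is a smooth, bounded, $1$-Lipschitz $g:\R^d\to\R$ with
\[
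\int g\,d\mu_\pm=\pm\delta,\qquad\delta\ge c/k .
\]
\end{lemma}

\begin{proof}
We first prove that every univariate polynomial $h(t)=(1-t^2)^kr(t)$ of degree $n\le Ck$ satisfies
\begin{equation}
\int_{-1}^1|h'|\le Ck\int_{-1}^1|h|. \label{eq:bern}
\end{equation}
Normalize so that $\int_{-1}^1|h|=1$, and put $J=[-\frac12,\frac12]$. Then $\int_J|r|\le(4/3)^k$. The inequalities of Nikolskii, Chebyshev, and Markov~\cite[Ch.~4]{DL} give, respectively,
\begin{gather*}
\sup_J|r|\le Cn^2\int_J|r|,\qquad\sup_{[-1,1]}|r|\le4^n\sup_J|r|,\\
\sup_{[-1,1]}|r'|\le n^2\sup_{[-1,1]}|r|.
\end{gather*}
Thus $|r|,|r'|\le B^k$ on $[-1,1]$ for some $B=B(d)>1$. Where $1-t^2\le B^{-2}$, we obtain
\[
|h'(t)|\le(2k+1)B^k(1-t^2)^{k-1}\le2k+1 .
\]
For the remaining region, put $U(\phi)=h(\cos\phi)\sin\phi$. This is an odd trigonometric polynomial of degree $n+1$. The $L^1$ Bernstein inequality~\cite[Ch.~4]{DL} gives
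\[
\int_0^\pi|U'|\le(n+1)\int_0^\pi|U|=n+1 .
\]
Since $h'(\cos\phi)\sin^2\phi=h(\cos\phi)\cos\phi-U'(\phi)$, the integral of $|h'|$ over $\{1-t^2>B^{-2}\}$ is at most $B(n+1)+B^2$. This proves~\eqref{eq:bern}.

The extended function $\nu$ is $C^1$. Applying~\eqref{eq:bern} on axis-parallel lines gives $\|\nabla\nu\|_1\le Ck\|\nu\|_1$. Fix an even smooth probability density supported in the unit ball, and let $\chi_\rho$ be its dilation to radius $\rho$. For $\rho=c/k$,
\[
\|\nu*\chi_\rho-\nu\|_1\le\rho\|\nabla\nu\|_1\le\tfrac12\|\nu\|_1 .
\]
The function $g_0=\operatorname{sgn}(\nu)*\chi_\rho$ is smooth, bounded, and $Ck$-Lipschitz. Moreover,
\[
\int g_0\,\nu=\int\operatorname{sgn}(\nu)\,(\nu*\chi_\rho)\ge\tfrac12\|\nu\|_1,
\]
so $\int g_0\,d(\mu_+-\mu_-)\ge1$. Dividing $g_0$ by $Ck$ and subtracting a constant gives $g$.
\end{proof}

\subsection{Main Converse Result}

\begin{theorem}\label{thm:lower}
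For $d\ge2$, all $\Sigma_1,\dots,\Sigma_M\succ0$, all $\calQ$, and all $P^{\max}$,
\begin{equation}
\Es\ge c\,\beta\,S^{-2/(d-1)}. \label{eq:lower}
\end{equation}
If the power is restricted to a fixed set of $\Lambda$ values, the corresponding floor is also at least
\begin{equation}
c\,\beta\,(\Lambda S)^{-2/d}. \label{eq:lowerL}
\end{equation}
Both bounds hold with scalar $\theta$. They remain valid for any fixed placement of the $q-1$ thresholds on each axis of each sensor.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ghost} to the polynomials
\[
Q_{m,z}(x)=(x-z)^\top\Sigma_m^{-1}(x-z),
\]
where $z$ ranges over the vertices of all quantizers of modality $m$. There are at most $S$ of them. Extend $\psi$ by zero outside $I$, which gives a $C^d$ function, and put $\nu=\partial_*\psi$. The signed density $\nu$ has distribution function $\psi$. In particular, $\nu\ne0$ and $\int\nu=0$. On $I$ it is divisible by $w^k$, so Lemma~\ref{lem:osc} supplies $\mu_\pm$, $g$, and $\delta\ge cS^{-1/(d-1)}$.

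Fix a configuration $(m,q,p)$, with noise density $\gamma$. The distribution function of $\nu*\gamma$ is $\psi*\gamma$. At each vertex $z$,
\[
(\psi*\gamma)(z)=\text{const}\cdot\int_I\psi(x)\,e^{-pq\,Q_{m,z}(x)/2}\,dx=0 .
\]
Also, $\psi*\gamma$ tends to zero when any coordinate tends to $\pm\infty$. By inclusion--exclusion, $\nu*\gamma$ gives mass zero to every cell, including the unbounded cells. Hence $\mu_+$ and $\mu_-$ induce the same output law in every configuration. By induction on the number of samples, they induce the same law of the transcript of any protocol, and so the same law of $\hat\theta$.

Take the loss
\[
f(\theta,s)=-\sqrt\beta\,\bigl(\delta\cos\theta+g(s)\sin\theta\bigr).
\]
It satisfies A1--A2, and $F_{\mu_\pm}'(\theta)=\sqrt\beta\,\delta\,(\sin\theta\mp\cos\theta)$. Therefore
\[
F_{\mu_+}'(\theta)^2+F_{\mu_-}'(\theta)^2=2\beta\delta^2\quad\text{for every }\theta .
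\]
Under at least one of the two laws, the expected squared gradient at $\hat\theta$ is at least $\beta\delta^2$. This proves~\eqref{eq:lower}.

For~\eqref{eq:lowerL}, take $k=\lceil(d!\,\Lambda S)^{1/d}\rceil$ and $\nu=w^kR$ on $I$, with $\deg R\le k$. Requiring $\nu*\gamma$ to give mass zero to every cell in every allowed configuration imposes at most $\Lambda S<n_k$ linear conditions on $R$. There is thus a nonzero solution, and summing over cells gives $\int\nu=0$. Lemma~\ref{lem:osc} and the same loss construction complete the proof.
\end{proof}

\subsection{Implications for Restricted Policies}

\begin{corollary}\label{cor:restricted}
Protocols confined to one fixed modality have floor at least $c\beta(S/M)^{-2/(d-1)}$. Those confined to one fixed resolution $q$ have floor at least $c\beta(Mq^d)^{-2/(d-1)}$. Those confined to one fixed configuration $(m,q,p)$ have floor at least $c\beta q^{-2}$.
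\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to the restricted hardware, using~\eqref{eq:lowerL} with $\Lambda=1$ for the last claim.
\end{proof}

The last bound covers the configuration with the best alignment, maximum resolution, and maximum power.

\section{Optimal Sensing Configuration}
We now attain~\eqref{eq:lower} with the uniform thresholds of Section~II. We show that the sensors determine all moments of $\mu$ up to a degree of order $S^{1/(d-1)}$.

A property holds for \emph{generic} covariances if it holds outside the zero set of a nonzero polynomial in their entries. This exceptional set has Lebesgue measure zero, and finitely many generic properties hold simultaneously for generic covariances. Write
\begin{gather*}
S_1=S/M,\qquad X=\bigcup_{q\in\calQ}\{1/q,\dots,(q-1)/q\}^d,\\
\Delta_\Sigma=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j .
\end{gather*}
Let $\calH_b$ be the space of real homogeneous polynomials of degree $b$ in $d$ variables.

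We use the multiplicity Schwartz--Zippel lemma~\cite{DKSS}. It states that, for a finite subset $Z$ of a field and a nonzero polynomial of degree at most $n$ in $e$ variables, the orders of vanishing at the points of $Z^e$ sum to at most $n|Z|^{e-1}$.

\subsection{Combining Resolutions}

\begin{lemma}\label{lem:grid}
If $S_1$ exceeds a constant depending on $d$, there is an integer $k_0\asymp S_1^{1/(d-1)}$ with the following property. For generic $\Sigma$, no nonzero polynomial $u$ of degree at most $k_0$ satisfies both $\Delta_\Sigma u=0$ and $u|_X=0$.
\end{lemma}

\begin{proof}
The matrix of the linear map $u\mapsto(\Delta_\Sigma u,u|_X)$ depends polynomially on $\Sigma$. It suffices to prove injectivity for one symmetric matrix, since some maximal minor is then a nonzero polynomial. We find such a matrix, of rank one, by reducing modulo a prime.

\emph{Step 1: Many vertices remain distinct modulo a prime.}
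For $q\ge2$, at least half of the vectors $j\in\{1,\dots,q-1\}^d$ have $\gcd(j_1,\dots,j_d,q)=1$. Indeed, a prime $r$ divides all entries of at most a fraction $r^{-d}$ of them, and $\sum_{r\text{ prime}}r^{-2}<1/2$. The resulting points $j/q$ are distinct for distinct $q$. Hence $|X|\ge cS_1$.

By Bertrand's postulate, for large $S_1$ there is an odd prime $\ell\asymp S_1^{1/(d-1)}$ with $|X|\ge8\ell^{d-1}$. For large $S_1$ we also have $\ell>S_1^{1/d}\ge\max\calQ$. Thus $X$ has a well-defined reduction $Y\subseteq\F_\ell^d$.

Suppose that distinct points $j/q$ and $j'/q'$ have the same reduction, and let $e=\gcd(q,q')$. Each integer $j_iq'-j_i'q$ is a multiple of $e\ell$ and has absolute value less than $qq'$. At least one is nonzero, so $e\ell<qq'$. Each of these integers therefore has at most $3qq'/(e\ell)$ possible values. A given value determines $j_i$ modulo $q/e$, so it arises from at most $e$ pairs $(j_i,j_i')$.

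Summing over $q$ and $q'$, the number of ordered pairs of distinct points with the same reduction is at most
\[
\sum_{q,q'\in\calQ}(3qq'/\ell)^d=3^dS_1^2\ell^{-d}.
\]
By Cauchy--Schwarz, for large $S_1$,
\[
|Y|\ge\frac{|X|^2}{|X|+3^dS_1^2\ell^{-d}}\ge\tfrac12\min\{|X|,c\ell^d\}\ge4\ell^{d-1}.
\]

\emph{Step 2: A good direction.}
We use the second-moment argument behind finite-field projection theorems (see~\cite{Chen}). Let $N$ count the points of $Y$ on a uniformly random affine line of $\F_\ell^d$. Its mean is $\bar N=|Y|/\ell^{d-1}\ge4$. There are at least $\ell^{2(d-1)}$ lines, and two distinct points lie on exactly one. Hence $\E[N(N-1)]\le\bar N^2$, so $\operatorname{Var}N\le\bar N$. Chebyshev's inequality gives
\[
\Pr(N\le1)\le\bar N/(\bar N-1)^2<1/2 .
\]
For some direction $\xi$, more than half of the lines parallel to $\xi$ therefore contain two points of $Y$. After permuting coordinates and rescaling $\xi$, lift it to an integer vector with $\xi_d=1$.

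\emph{Step 3: Injectivity.}
Set $\Sigma=\xi\xi^\top$ and $k_0=(\ell-1)/2$. If a nonzero $u$ lies in the kernel, we may take its coefficients to be integers with greatest common divisor one, because the linear conditions are rational. Use the unimodular coordinates $y_i=x_i-\xi_ix_d$ for $i<d$, together with $x_d$. The equation $(\xi\cdot\nabla)^2u=0$ gives
\[
u=u_0(y)+x_d\,u_1(y).
\]
Modulo $\ell$, the polynomial $u$ vanishes on $Y$. By Step~2, both $u_0$ and $u_1$ vanish on more than half of $\F_\ell^{d-1}$. Their degrees are below $\ell/2$, so Schwartz--Zippel shows that all their coefficients are divisible by $\ell$. This contradicts the normalization of $u$.
\end{proof}

Put $b_0=\max\{1,k_0-d\}$ when Lemma~\ref{lem:grid} applies, and $b_0=1$ otherwise. In both cases $b_0\asymp S_1^{1/(d-1)}$.

\begin{corollary}\label{cor:functional}
Let $\max\calQ\ge4$, and let $\Sigma$ be generic. For every $0\le b\le b_0$ and $H\in\calH_b$, there is a finite linear combination $\lambda$ of the functionals $u\mapsto(\Delta_\Sigma^iu)(z)$, with $i\ge0$ and $z\in X$, such that
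\begin{equation}
\lambda(u)=\bigl(H(\partial)\partial_*u\bigr)(0)\quad\text{if }\deg u\le b+d. \label{eq:lambda}
\end{equation}
\end{corollary}

\begin{proof}
If $b\le1$, replace each derivative by a forward difference quotient on $\{1/q,2/q,3/q\}^d$, where $q=\max\calQ$. This is exact on polynomials of degree at most $b+d$.

If $b\ge2$, then $b+d\le k_0$. Suppose that all the listed functionals vanished on a nonzero $u$ of degree at most $k_0$. The last nonzero term of $u,\Delta_\Sigma u,\Delta_\Sigma^2u,\dots$ would contradict Lemma~\ref{lem:grid}. These functionals therefore span the dual of the space of polynomials of degree at most $k_0$.
\end{proof}

\subsection{Combining Modalities}
Let $Q_m(x)=x^\top\Sigma_m^{-1}x$ and $r=\lfloor M^{1/(d-1)}\rfloor$. The next lemma uses the duality between powers of linear forms and multiple points, due to Emsalem and Iarrobino~\cite{EI}.

\begin{lemma}\label{lem:mod}
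Let $n=2a+b<r(b+1)$, with integers $a\ge1$ and $b\ge0$. For generic covariances, $\sum_{m=1}^MQ_m^a\calH_b=\calH_n$.
\end{lemma}

\begin{proof}
The equality says that a linear map has full rank. Its minors are polynomials in the coefficients of the $Q_m$, and become polynomials in the $\Sigma_m$ after clearing determinants. It thus suffices to check one tuple of quadratic forms, which may be degenerate. Choose a tuple containing $(\xi\cdot x)^2$ for all $\xi\in\{1\}\times\{1,\dots,r\}^{d-1}$.

The pairing $(R,U)\mapsto R(\partial)U$ on $\calH_n$ is nondegenerate. If the sum were a proper subspace, some nonzero $U\in\calH_n$ would satisfy
\[
0=(\xi\cdot\nabla)^{n-b}\partial^\alpha U=(n-b)!\,(\partial^\alpha U)(\xi)
\]
for all these $\xi$ and all $|\alpha|=b$. By Euler's identity, the derivatives of lower order also vanish at $\xi$. The nonzero polynomial $U(1,\cdot)$ then vanishes to order at least $b+1$ on $\{1,\dots,r\}^{d-1}$. The multiplicity Schwartz--Zippel lemma gives $n\ge r(b+1)$, a contradiction.
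\end{proof}

Let $\Phi_m$ be the distribution function of $\mathcal N(0,\Sigma_m)$, and let $\Phi_{m,n}\in\calH_n$ be its Taylor term of degree $n$ at the origin. For a vertex $z$ at resolution $q$, the recorded cell determines almost surely whether $x\le z$ coordinatewise, and
\begin{equation}
\Pr(x\le z\mid s)=\Phi_m\bigl(\sqrt{pq}\,(z-s)\bigr). \label{eq:obs}
\end{equation}
Varying the power will separate the Taylor terms of~\eqref{eq:obs}. We first determine which polynomials they span. Set
\begin{equation}
K=\max\{b_0,\ rb_0-1\}\asymp S^{1/(d-1)}. \label{eq:K}
\end{equation}

\begin{proposition}\label{prop:span}
Let $\max\calQ\ge4$. For generic covariances, the span $V$ of the polynomials
\[
s\mapsto\Phi_{m,n}(z-s),\qquad m\le M,\ \ z\in X,\ \ n\le2K+d,
\]
contains every polynomial of degree at most $K$.
\end{proposition}

\begin{proof}
The function $\Phi_m(x/\sqrt t)$ solves the heat equation $\partial_t=\frac12\Delta_{\Sigma_m}$. At $t=1$ this reads $\Delta_{\Sigma_m}\Phi_m=-x\cdot\nabla\Phi_m$. Also, $\partial_*\Phi_m$ is a positive multiple of $e^{-Q_m/2}$. Comparing Taylor terms gives
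\begin{align}
\Delta_{\Sigma_m}\Phi_{m,n+2}&=-n\,\Phi_{m,n}, \label{eq:rec}\\
\partial_*\Phi_{m,2j+d}&=\gamma_{m,j}\,Q_m^j,\qquad\gamma_{m,j}\ne0. \label{eq:dens}
\end{align}

We prove $\calH_n\subseteq V$ by induction on $n=0,\dots,K$. If $n\le b_0$, put $b=n$. Otherwise, take $b\in\{b_0-1,b_0\}$ with the parity of $n$. Set $a=(n-b)/2$ and $j=a+b$, so that $2j+d=n+b+d\le2K+d$.

Fix $m$ and $H\in\calH_b$. Apply the functional $\lambda$ of Corollary~\ref{cor:functional}, for $\Sigma_m$, to $z\mapsto\Phi_{m,2j+d}(z-s)$. By~\eqref{eq:rec}, the resulting polynomial in $s$ belongs to $V$.

To find its leading part, split $\Phi_{m,2j+d}(z-s)$ by degree in $z$. By~\eqref{eq:lambda}, the terms of degree below $b+d$ contribute zero. The terms of degree above $b+d$ have degree below $n$ in $s$, so their contribution lies in $V$ by induction. By~\eqref{eq:lambda} and~\eqref{eq:dens}, the terms of degree $b+d$ contribute
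\[
\gamma_{m,j}\bigl(H(\partial)Q_m^j\bigr)(-s).
\]
By homogeneity, $H(\partial)Q_m^j\in V$.

By the product rule, $H\mapsto H(\partial)Q_m^j$ maps $\calH_b$ into $Q_m^a\calH_b$. We claim that it is injective. The polynomial $Q_m^j(x)$ is a positive multiple of $\E(W\cdot x)^{2j}$, where $W\sim\mathcal N(0,\Sigma_m^{-1})$. Hence $\Delta_{I_d}^aH(\partial)^2Q_m^j$ is a positive multiple of $\E[\|W\|^{2a}H(W)^2]$, which is positive when $H\ne0$. The map is therefore injective, and it is onto because the two spaces have equal dimension.

Thus $Q_m^a\calH_b\subseteq V$ for every $m$. If $n\le b_0$, then $a=0$ and the induction step is complete. Otherwise $n<rb_0\le r(b+1)$, and Lemma~\ref{lem:mod} completes it.
\end{proof}

\subsection{Sensing Power and Main Achievability Result}
We extract the Taylor terms at low power, as in the flat limit of radial basis functions~\cite{DF}.

\begin{theorem}\label{thm:upper}
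Let $d\ge2$ and $\max\calQ\ge4$, with uniform thresholds and generic $\Sigma_1,\dots,\Sigma_M\succ0$. For every $P^{\max}>0$ there are at most $CS^{1/(d-1)}$ admissible power levels with the following property. Given $D$ samples from each resulting configuration, the server can compute, using $T$ gradient steps on a fitted objective, a model satisfying
\begin{equation}
\E\|\nabla F_\mu(\hat\theta)\|^2\le\frac{4L\Delta_F}{T}+\frac{A\beta}{D}+C\beta S^{-2/(d-1)} \label{eq:upper}
\end{equation}
for every $\mu$ and every loss satisfying A1--A2. The power levels and the finite constant $A$ depend only on $d$ and the hardware. Consequently,
\begin{equation}
\Es\asymp\beta\Bigl(M\sum_{q\in\calQ}q^d\Bigr)^{-2/(d-1)}. \label{eq:law}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda=2K+d+1$ and use the powers $p_i=(it)^2$, $i=1,\dots,\Lambda$, where $t>0$ will be chosen small. Uniformly in $s\in I$, the function~\eqref{eq:obs} at power $p_i$ equals
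\[
\sum_{n=0}^{\Lambda-1}i^n\,(t\sqrt q)^n\,\Phi_{m,n}(z-s)+O(t^\Lambda).
\]
Collect these functions, for all $m,q,i$ and all vertices $z$ at resolution $q$, into a vector $\varphi(s)\in\R^J$. The Vandermonde matrix $(i^n)$ is invertible. Hence each $\Phi_{m,n}(z-s)$ with $z\in X$ and $n<\Lambda$ is within $O(t)$, uniformly on $I$, of a linear combination of the entries of $\varphi$. By Proposition~\ref{prop:span}, so is each monomial of degree at most $K$.

By Jackson's theorem~\cite[Ch.~5]{Timan}, every $1$-Lipschitz function $g$ on $I$ is uniformly within $C/K$ of a polynomial of total degree at most $K$. When $g(0)=0$, these polynomials lie in a bounded subset of a finite-dimensional space. We can therefore fix $t$, with $(\Lambda t)^2\le P^{\max}$, and a finite $A_0$ such that every such $g$ has a vector $a_g$ satisfying
\begin{equation}
\sup_I|g-a_g\cdot\varphi|\le C/K,\qquad\|a_g\|\le A_0. \label{eq:approx}
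\end{equation}

The devices report their cell counts. By~\eqref{eq:obs}, the corresponding empirical frequencies form a vector $\hat\varphi$ with mean $\bar\varphi=\int\varphi\,d\mu$ and $\E\|\hat\varphi-\bar\varphi\|^2\le J/D$. The server projects $\hat\varphi$ onto the compact convex hull of $\varphi(I)$. It writes the projection as $\int\varphi\,d\hat\mu$, with $\hat\mu$ a finitely supported law on $I$. The hull contains $\bar\varphi$, so projection does not increase the distance to $\bar\varphi$. By~\eqref{eq:approx}, every $1$-Lipschitz $g$ satisfies
\[
\Bigl|\int g\,d(\hat\mu-\mu)\Bigr|\le2C/K+A_0\|\hat\varphi-\bar\varphi\| .
\]
By A2, this applies to $g=\beta^{-1/2}\,e\cdot\nabla f(\theta,\cdot)$ for all $\theta$ and all unit vectors $e$. Thus
\[
\E\sup_\theta\|\nabla F_{\hat\mu}(\theta)-\nabla F_\mu(\theta)\|^2\le\beta\Bigl(\frac{8C^2}{K^2}+\frac{2A_0^2J}{D}\Bigr).
\]

The server now runs $T$ steps of gradient descent on $F_{\hat\mu}$ with stepsize $1/L$. Each step decreases $F_{\hat\mu}$ by at least $\|\nabla F_{\hat\mu}\|^2/(2L)$. The iterate $\hat\theta$ with the smallest gradient therefore has $\|\nabla F_{\hat\mu}(\hat\theta)\|^2\le2L\Delta_F/T$. Combining the two bounds with~\eqref{eq:K} gives~\eqref{eq:upper}. Letting $D,T\to\infty$ and applying Theorem~\ref{thm:lower} gives~\eqref{eq:law}.
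\end{proof}

\begin{corollary}[Hardware achievability and saturation]
Under the conditions of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}[leftmargin=*]
\item To guarantee $\E\|\nabla F_\mu(\hat\theta)\|^2\le\epsilon$ for all laws and all losses satisfying A1--A2, it is necessary that $S\ge c(\beta/\epsilon)^{(d-1)/2}$ and sufficient that $S\ge C(\beta/\epsilon)^{(d-1)/2}$.
\item The number of preset power levels needed to reach the floor $C\beta S^{-2/(d-1)}$ in~\eqref{eq:upper} is $\Lambda^\dagger\asymp S^{1/(d-1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{eq:lower} and~\eqref{eq:upper}. For the second, Theorem~\ref{thm:upper} gives sufficiency. Conversely, \eqref{eq:lowerL} forces $(\Lambda S)^{-2/d}\le CS^{-2/(d-1)}$, that is, $\Lambda\ge cS^{1/(d-1)}$.
\end{proof}

\begin{remark}
Genericity enters only through the conclusions of Lemmas~\ref{lem:grid} and~\ref{lem:mod}. Both are unchanged when each $\Sigma_m$ is multiplied by its own positive constant. The alignments $\kappa^{(m)}=\beta\operatorname{tr}\Sigma_m$ can thus take any positive values without affecting~\eqref{eq:law}. By Corollary~\ref{cor:restricted}, committing to the best-aligned modality multiplies the floor by at least $cM^{2/(d-1)}$. Noise magnitudes and the power cap enter~\eqref{eq:upper} only through $A$, which we do not estimate and which may be very large.
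\end{remark}

\section{An Isotropic Example}
Theorem~\ref{thm:upper} needs some condition on the covariances. If they are all proportional, the perturbation built for one modality in Theorem~\ref{thm:lower} is invisible to all of them, so~\eqref{eq:lower} holds with $M$ replaced by one. This applies to isotropic modalities, the case simulated in~\cite{KLB}. In the plane, we can also settle the isotropic case at a single resolution.

\begin{proposition}
For $d=2$, $M=1$, $\Sigma_1=\sigma^2I_2$, and $\calQ=\{q\}$ with $q\ge4$, we have $\Es\asymp\beta q^{-4}$ for every $\sigma>0$ and $P^{\max}>0$. At any single fixed power, the floor is at least $c\beta q^{-2}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds. For $M=1$, the proof of Theorem~\ref{thm:upper} does not use Lemma~\ref{lem:mod}. It remains to verify the conclusion of Lemma~\ref{lem:grid} for $\Sigma=I_2$ and large $q$.

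By the prime number theorem for arithmetic progressions, there is a prime $\ell\equiv1\pmod4$ in $[q^2/200,\,q^2/100]$. Write $\ell=a^2+b^2$ and set $k_0=\ell-1$. Suppose that a nonzero harmonic polynomial of degree at most $k_0$ vanishes on $X$. After a dilation and a translation, we obtain one that vanishes at all integer points within distance $2\sqrt\ell$ of the origin. As before, we may take this polynomial $u$ to have integer coefficients with greatest common divisor one.

The vectors $e=(a,b)$ and $e'=(a,-b)$ form a basis of $\F_\ell^2$, and
\[
(e\cdot\nabla)(e'\cdot\nabla)\equiv a^2\Delta_{I_2}\pmod\ell .
\]
Since $\deg u<\ell$, it follows that $u(ye+y'e')=u_1(y)+u_2(y')$ over $\F_\ell$.

Both $(a,-b)$ and $(b,a)$ are multiples of $e'$ modulo $\ell$, and they generate a square lattice of side $\sqrt\ell$. Every value of the coordinate $y$ is therefore attained at an integer point $x$ with $\|x\|\le\sqrt\ell$. At this point $u(x+e)=u(x)=0$, so $u_1(y+1)=u_1(y)$. Hence $u_1$ is constant on $\F_\ell$, and by symmetry so is $u_2$. Since $u(0)=0$, the polynomial $u$ vanishes on $\F_\ell^2$. Its degree is below $\ell$, so all its coefficients are divisible by $\ell$, a contradiction.
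\end{proof}

\section{Conclusion}
With explicit coordinatewise quantization, bounded features of fixed dimension $d\ge2$, and gradients that are Lipschitz in the data, edge learning has a minimax sensing floor of order at least $\beta S^{-2/(d-1)}$. Uniform quantizers with maximum resolution at least four attain this order for generic noise covariances, by combining modalities, resolutions, and power levels. For such hardware, this gives an achievability condition that is necessary and sufficient up to constants depending on $d$. Two questions remain open: whether a single isotropic modality attains the bound when $d\ge3$, and how many samples are needed to approach the floor.

\end{document}
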